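# The Order of Convergence per Exact Line Search in Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the BFGS method, the DFP method and the rest of the convex Broyden class when only occasional line searches are exact and the others merely give a sufficient decrease. The objective is a strongly convex function of $n$ variables with Lipschitz gradient and Hessian. The errors of the run are assumed to be summable, which is automatic for BFGS. We first show that any $n$ exact searches square the error, up to a constant, whatever lies between them. We then study the worst-case R-order, counted per exact search, when these searches are at least $m$ iterations apart. For $n=2$, it equals 2 for every $m\ge2$. For fixed $n\ge3$, it is always below 2 and equals $2^{1-(n-2+o(1))/\log_2m}$ as $m\to\infty$. In particular, if the gaps tend to infinity, the order per exact search is at least 2 in every dimension, as for a step of Newton's method. The results are asymptotic, and they count exact searches rather than total work.

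**Keywords:** quasi-Newton method; Broyden class; inexact line search; R-order; convergence rate

**MSC:** 90C53

## 1. Introduction

Quasi-Newton methods (QNMs) learn the inverse Hessian from gradient differences [1]. Their classical theory assumes exact line searches, whereas implementations use inexact ones.

Krutikov et al. [2] treated the matrix update as a learning algorithm and examined a mixture of the two kinds of search. On a quadratic function, an exact search enlarges the subspace on which the matrix is correct, and inexact iterations do not undo this gain ([2], Section 6). They call this a cumulative effect. Quadratic termination with only some searches exact goes back to Powell [3]; related variants appear in [4,5].

This suggests a question about non-quadratic functions, where what was learned earlier becomes outdated. *How much is one exact search worth when many inexact iterations separate it from the next?*

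The rate results known to us do not address this question. If every search is exact, convergence is $n$-step quadratic [6,7]. Under an extra condition on the iterates, Ritter [8] obtained $e_{k+1}=O(e_ke_{k-n+1})$ for the errors $e_k$. The corresponding R-order is the root $\tau_n>1$ of
$$\tau^n=\tau^{n-1}+1,$$
which tends to 1 as $n$ grows. Xu and Hu [9] showed that Ritter's estimate can fail without the extra condition, and the Q-order can equal one [10]. Lenard [11] and Stoer [12] allow search errors, but their $n$-step quadratic rates need these errors to tend to zero along the whole run. The bounds for standard inexact searches [13,14] have the form $\exp(-ck\log k)$ and do not register occasional exact searches. The order $\tau_n$ is also obtained in [15], for a method that computes eigenvectors using the Hessian.

In this paper, we answer the question for the convex Broyden class. We assume strong convexity, Lipschitz gradient and Hessian, sufficient decrease and summable errors (Assumptions 1 and 2). Let $\omega(n,m)$ be the worst-case R-order per exact search when these searches are at least $m$ iterations apart. We prove that $\omega(n,m)\ge\tau_n$ always, that $\omega(2,m)=2$ for $m\ge2$, and that, for fixed $n\ge3$,
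$$\log_2\omega(n,m)=1-\frac{n-2+o(1)}{\log_2m},\qquad m\to\infty .$$
Thus the dimension, which governs the classical order, enters only through a vanishing correction when exact searches are rare.

The mechanism is as follows. Each iteration multiplies the part of the gradient orthogonal to the search direction by the error of the matrix, whatever the step length. An exact search removes the remaining part of the gradient and so collects the progress of the preceding iterations. This can fail only because of directions that have not been explored for a long time, and there are at most $n-2$ of them.

Section 2 describes the setting, and Section 3 introduces a determinant that measures the unlearned part of the metric. Section 4 extends the cumulative effect to non-quadratic functions. Section 5 gives lower bounds on the order, Section 6 gives matching examples, and Section 7 concludes.

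## 2. Quasi-Newton Methods with Occasional Exact Line Searches

Let $n\ge2$, $g_k=\nabla f(x_k)$, $y_k=g_{k+1}-g_k$ and $H_k=B_k^{-1}$, where $B_0$ is symmetric positive definite. The method is
$$x_{k+1}=x_k+s_k,\qquad s_k=-\beta_kH_kg_k,\qquad\beta_k>0,\tag{1}$$
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{\langle s_k,B_ks_k\rangle}+\frac{y_ky_k^T}{\langle y_k,s_k\rangle}+\phi_k\langle s_k,B_ks_k\rangle v_kv_k^T,\tag{2}$$
where $v_k=y_k/\langle y_k,s_k\rangle-B_ks_k/\langle s_k,B_ks_k\rangle$. The sequence $\phi_k\in[0,1]$ is arbitrary. BFGS corresponds to $\phi_k=0$ and DFP to $\phi_k=1$.

**Assumption 1.** *The function $f$ is twice differentiable, $\rho I\preceq\nabla^2f\preceq LI$ with $\rho>0$, and $\nabla^2f$ is Lipschitz continuous.*

As in [2], we choose coordinates in which the Hessian at the minimizer $x^*$ is $I$. We also take $x^*=0$ and $f(0)=0$, and measure the error by $e_k=\sqrt{2f(x_k)}$.

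**Assumption 2.** *The run does not terminate, $\sum_ke_k<\infty$, and, for some $\eta>0$,*
$$f(x_k)-f(x_{k+1})\ge\eta\,\langle g_k,s_k\rangle^2/\|s_k\|^2 .\tag{3}$$

Exact steps and Wolfe steps satisfy (3). For BFGS, Assumption 1 and (3) imply R-linear convergence from any $x_0$ and $B_0$ [16], so summability is automatic. For DFP, we have to assume it; see [17] for the difficulties with this method.

The relative error of the $k$-th line search is
$$\varepsilon_k=\langle g_{k+1},s_k\rangle/\langle g_k,s_k\rangle .$$
On a quadratic function, $\varepsilon_k=1-\gamma_k$, where $\gamma_k$ is the accuracy parameter of [2]. A search is *exact* if $\varepsilon_k=0$. A family of searches is *nearly exact* if $|\varepsilon_k|\le ce_k$ for a common constant $c$.

Mark iterations $k_1<k_2<\cdots$ at which the searches are exact or nearly exact. The *order per marked search* is
$$\omega=\liminf_{j\to\infty}\bigl(\log(1/F_j)\bigr)^{1/j},\qquad F_j=e_{k_j+1}.$$
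We define $\omega(n,m)$ as the infimum of $\omega$ over all functions and runs satisfying Assumptions 1 and 2 in which the marked searches are exact and $k_{j+1}-k_j\ge m$. Our bounds on it hold for every sequence $\phi_k$.

The constants denoted by $C$, or implicit in $O$, $\lesssim$ and $\asymp$, may depend on $f$, the run, $c$ and $m$. They never depend on iteration indices or on the parameter $T$ introduced later. For example, $e_k\asymp\|x_k\|\asymp\|g_k\|$.

Let us describe one iteration, omitting the index $k$. Put
$$z=\frac{Hg}{\|Hg\|},\quad W=I-zz^T,\quad a=\langle g,z\rangle,\quad q=Wg,\quad b=\langle z,Bz\rangle,\quad R=H-I,$$
and write $y=-\sigma\|s\|(z+w)$ with $w\perp z$. Since $Bz=bg/a$, we have
$$g_{k+1}=\varepsilon az+q-(1-\varepsilon)aw,\tag{4}$$
$$B_{k+1}=B'+\sigma(z+w)(z+w)^T+\frac{\phi b}{a^2}(q-aw)(q-aw)^T,\qquad B'=B-\frac b{a^2}gg^T.\tag{5}$$
Here $B'z=0$, and the restriction $B_\perp$ of $B'$ to $z^\perp$ is the Schur complement of $b$ in $B$. Hence $\det B_\perp=\det B/b$, and $B_\perp^{-1}$ is the restriction of $WHW$ to $z^\perp$. For $w=0$ and $\sigma=1$, the update (5) gives
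$$\tilde B=B'+zz^T+\frac{\phi b}{a^2}qq^T=I+W(B-I)W-\frac{(1-\phi)b}{a^2}qq^T.\tag{6}$$

We use Fletcher's theorem ([18]; see also [1], Theorem 6.3). If $y=As$ with $A\succ0$ and $\phi\in[0,1]$, then the update (2) changes the ordered eigenvalues $\lambda_i$ of $A^{1/2}HA^{1/2}$ into values $\lambda_i^+$ with $\min(\lambda_i,1)\le\lambda_i^+\le\max(\lambda_i,1)$.

**Lemma 1.** *Under Assumptions 1 and 2, the following statements hold.*

1. *The matrices $B_k$ and $H_k$ are bounded, $a_k\asymp e_k$, and $\sum_{i\ge k}e_i\lesssim e_k$. For $N\ge K$, we have $|\log\lambda_i(H_N)|\le|\log\lambda_i(H_K)|+Ce_K$.*
2. *We have $|\varepsilon_k|\le1+Ce_k$ and*
$$g_{k+1}=\varepsilon_ka_kz_k+q_k+O(e_k^2),\qquad B_{k+1}=\tilde B_k+O(e_k),\qquad R_{k+1}z_k=O(e_k).\tag{7}$$
3. *The numbers $\kappa_k=\|q_k\|/a_k$ satisfy $\sum_k\kappa_k^2<\infty$.*
4. *If search $l$ is exact, then $\langle z_l,H_{l+1}g_{l+1}\rangle=O(e_le_{l+1})$, and $B_{l+2}-I$ has at least two eigenvalues of size $O(e_l)$.*

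**Proof of Lemma 1.** The mean Hessian $A_k$ along the step satisfies $y_k=A_ks_k$ and $e^{-Ce_k}I\preceq A_k\preceq e^{Ce_k}I$. By Fletcher's theorem and the min–max principle,
$$|\log\lambda_i(H_{k+1})|\le|\log\lambda_i(H_k)|+Ce_k .$$
Summability gives boundedness, and hence $a_k\asymp e_k$. Now (3) shows that $e_{k+1}/e_k$ is bounded by a constant less than one. Statement 1 follows.

Next, $w=O(e_k)$, $\sigma=1+O(e_k)$ and $1-\varepsilon=\sigma\|s\|/a>0$. Taylor's formula gives
$$0\ge f(x_{k+1})-f(x_k)=-a\|s\|+\sigma'\|s\|^2/2,$$
with $\sigma'\ge\rho$ and $\sigma'=1+O(e_k)$. Thus $1-\varepsilon\le2+O(e_k)$. Relations (7) follow from (4)–(6), since $\tilde Bz=z$.

For statement 3, we use the function $\Psi(B)=\operatorname{tr}B-\log\det B$ of Byrd and Nocedal [16]. From (6) and $B_\perp\preceq\|B\|I$,
$$\Psi(\tilde B)-\Psi(B)\le(1-b+\log b)-(1-\phi)b\kappa^2-\log\bigl(1+\phi b\kappa^2/\|B\|\bigr)\le-\kappa^2/C .$$
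Since $\Psi(B_{k+1})=\Psi(\tilde B_k)+O(e_k)$ and $\Psi\ge n$, the series converges.

If search $l$ is exact, then $\langle z_l,H_{l+1}g_{l+1}\rangle=\langle R_{l+1}z_l,g_{l+1}\rangle=O(e_le_{l+1})$. Therefore $\langle z_l,z_{l+1}\rangle=O(e_l)$ and $\langle z_l,q_{l+1}\rangle=O(e_la_{l+1})$. By (6) and (7), the matrix $B_{l+2}-I$ maps both $z_l$ and $z_{l+1}$ to vectors of size $O(e_l)$. These two unit vectors are almost orthogonal, which proves statement 4. □

Since $W_kH_kg_k=0$, relations (7) also give
$$q_k=-W_kR_kg_k,\qquad R_kg_k=R_kq_{k-1}+O(e_{k-1}^2).\tag{8}$$
The step length does not appear in (8). This is why inexact iterations are useful.

## 3. A Determinant Measure of the Unlearned Part of the Metric

Fix $T\ge1$, put $t=\mathrm iT$, and define
$$M(B)=B+t(I-B),\qquad D_k=|\det M(B_k)|,\qquad u_k=\operatorname{adj}M(B_k)\,g_k,$$
where $\operatorname{adj}$ denotes the adjugate matrix. An eigenvalue $\lambda\asymp1$ of $B$ gives an eigenvalue of $M(B)$ with modulus
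$$\bigl(\lambda^2+T^2(1-\lambda)^2\bigr)^{1/2}\asymp1+T|\log\lambda| .$$
Thus $D_k$ is large when some eigenvalues have not been learned to accuracy $1/T$. The inverses of $M(B_k)$ and $M(\tilde B_k)$ are bounded, and Lemma 1 gives
$$1\lesssim D_N\lesssim D_K\qquad\text{if }N\ge K\text{ and }Te_K\le1.\tag{9}$$

**Lemma 2.** *Under Assumptions 1 and 2, put $\Delta=\det M(B_\perp)$, $\tilde\Delta=\det M(\tilde B)$ and $p=\operatorname{adj}M(B_\perp)\,q$ at iteration $k$. Then*
$$u_k=a\Delta z+tp,\qquad\operatorname{adj}M(\tilde B)\,q=p,\qquad\operatorname{adj}M(\tilde B)\,z=\tilde\Delta z,\tag{10}$$
$$a|\tilde\Delta|\le a|\Delta|+C\kappa T\|p\|\lesssim\|u_k\|,\tag{11}$$
*and, for every vector $v$,*
$$D_{k+1}\le e^{CTe_k}|\tilde\Delta|,\qquad\|\operatorname{adj}M(B_{k+1})\,v\|\le e^{CTe_k}\|\operatorname{adj}M(\tilde B)\,v\|.\tag{12}$$

**Proof of Lemma 2.** For any square matrix $X$, scalar $\xi$ and vector $v$,
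$$\operatorname{adj}(X+\xi vv^T)\,v=\operatorname{adj}(X)\,v,\qquad\det(X+\xi vv^T)=\det X+\xi\,v^T\operatorname{adj}(X)\,v .$$
The matrix $M(B)$ differs by a multiple of $gg^T$ from $M(B')=\operatorname{diag}(t,M(B_\perp))$. As $g=az+q$, this gives the first identity in (10). The other two follow from
$$M(\tilde B)=\operatorname{diag}\bigl(1,\;M(B_\perp)+(1-t)\phi b\,qq^T/a^2\bigr).$$
This formula also gives $\tilde\Delta=\Delta+(1-t)\phi b\,q^Tp/a^2$. Since $\|u_k\|^2=a^2|\Delta|^2+T^2\|p\|^2$, we obtain (11).

By (7), $M(B_{k+1})=M(\tilde B)(I+X)$ with $\|X\|\lesssim Te_k$. Now (12) follows from $\operatorname{adj}M(B_{k+1})=\operatorname{adj}(I+X)\operatorname{adj}M(\tilde B)$ and $\|\operatorname{adj}(I+X)\|\le(1+\|X\|)^{n-1}$. □

**Lemma 3.** *Under Assumptions 1 and 2, if $\theta>0$, $|\varepsilon_k|\le\theta$ and $T\ge\max(1,2/\theta)$, then*
$$\|u_{k+1}\|\le\theta\exp(C\kappa_k^2+CTe_k)\,\|u_k\| .$$

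**Proof of Lemma 3.** By (10), $\operatorname{adj}M(\tilde B)(\varepsilon az+q)=\varepsilon a\tilde\Delta z+p$. By (11) and the Cauchy–Schwarz inequality, the squared norm of this vector is at most
$$\theta^2\Bigl[\bigl(a|\Delta|+C\kappa T\|p\|\bigr)^2+\tfrac14T^2\|p\|^2\Bigr]\le\theta^2\bigl(1+\tfrac43C^2\kappa^2\bigr)\|u_k\|^2 .$$
The remainder $O(e_k^2)$ in $g_{k+1}$ contributes $O(|\tilde\Delta|e_k^2)$. By (11), this is $O(e_k\|u_k\|)=O(\theta Te_k\|u_k\|)$. It remains to apply (12). □

## 4. The Cumulative Effect on Non-Quadratic Functions

The next theorem says that all but $n-1$ of the line searches reduce the error according to their own accuracy.

**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $C$ such that, whenever $N\ge K+n$,*
$$e_N\le Ce_K\max_{|S|=n-1}\ \prod_{K\le k<N,\ k\notin S}\bigl(|\varepsilon_k|+Ce_k\bigr),\tag{13}$$
*where $S$ ranges over subsets of $\{K,\dots,N-1\}$.*

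**Proof of Theorem 1.** Let $S$ consist of the $n-1$ indices with the smallest values of $|\varepsilon_k|+e_k$, and let $\theta$ be the largest of these values. Put
$$\theta_k=\max(|\varepsilon_k|+e_k,\ \theta),\qquad T_k=\max\Bigl(1,\ \max_{K\le i\le k}2/\theta_i\Bigr).$$
The sequence $T_k$ is nondecreasing, and $T_k\lesssim1/\theta$.

We now display the dependence of $u_k$ on $T$. Expanding $g_k$ in eigenvectors of $B_k$ shows that
$$e_k\lesssim\|u_k(T)\|\lesssim T^{n-1}e_k,\qquad\|u_k(T')\|\le(T'/T)^{n-1}\|u_k(T)\|\quad(T'\ge T).$$
Apply Lemma 3 at iteration $k$ with $\theta_k$ and $T_k$. The costs of changing $T$ telescope, and $\sum\kappa_k^2<\infty$, so
$$e_N\lesssim\theta^{-(n-1)}e_K\exp\Bigl(C\sum_kT_ke_k\Bigr)\prod_k\theta_k .$$
Bounding the maximum in $T_k$ by a sum and using $\sum_{k\ge i}e_k\lesssim e_i$, we get $\sum_kT_ke_k\lesssim1+\sum_ie_i/\theta_i$. Since $e_i\le\theta_i$, convexity of the exponential gives
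$$\theta_i\exp(Ce_i/\theta_i)\le\theta_i+(e^C-1)e_i .$$
The right side is at most $e^C\theta$ for $i\in S$, and it equals $|\varepsilon_i|+e^Ce_i$ otherwise. The factors from $S$ cancel $\theta^{-(n-1)}$, which proves (13). □

**Corollary 1.** *Under Assumptions 1 and 2, let the marked searches be nearly exact. If $n$ of them lie in $[K,N)$, then $e_N\lesssim e_K^2$. Moreover, $\omega\ge\tau_n$, whatever the gaps between them.*

**Proof of Corollary 1.** A factor in (13) is at most $Ce_k$ at a marked iteration and at most $1+Ce_k$ elsewhere. The product of all the numbers $1+Ce_k$ converges, and $e_k$ decreases. Hence, if $k_1,\dots,k_j\in[K,N)$ and $j\ge n$, then
$$e_N\le Ce_K\prod_{i=1}^{j-n+1}(Ce_{k_i}),$$
with $C\ge1$. The same bound holds if the numbering starts at any later marked search. The case $j=n$ gives the first claim.

Put $\ell_j=-\log(Ce_{k_j})$, and discard finitely many marks so that $\ell_1>\log C$. Taking $K=k_1$ and $N=k_j$ gives
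$$\ell_j\ge\ell_1-\log C+\sum_{i=1}^{j-n}\ell_i\qquad(j>n).$$
Since $\sum_{i=1}^{j-n}\tau_n^i=\tau_n^j-\tau_n^n$, induction yields $\ell_j\ge(\ell_1-\log C)\,\tau_n^{j-n}$. □

## 5. The Order of Convergence with Rare Exact Line Searches

Corollary 1 shows that inexact iterations do not destroy the order $\tau_n$. We now show that they raise it. The next lemma states that an exact search preceded by many other iterations almost squares the error, unless $D_k$ drops by a factor close to $T$.

**Lemma 4.** *Let Assumptions 1 and 2 hold, and fix $m\ge2$. Let search $l$ be nearly exact, $K=l-m+1\ge0$, $e_K\le\delta$ and $1\le T\le1/\delta$. Then*
$$e_{l+1}\lesssim\delta\left(\frac{D_{K+1}}{T\,D_{l+2}}\right)^{m-1}+T\delta^2.\tag{14}$$

**Proof of Lemma 4.** We have $g_{l+1}=q_l+O(\delta^2)$, so we may assume that $\|q_l\|\ge C_0T\delta^2$ with a large constant $C_0$. By (8), $\|q_k\|\lesssim\|q_{k-1}\|+\delta^2$. For $C_0$ large enough, it follows that
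$$\|q_k\|\ge T\delta^2\quad(K\le k\le l),\qquad\|g_{l+1}\|\asymp\|q_l\| .\tag{15}$$

Put $J_k=I+tR_k=H_kM(B_k)$ and $U_k=J_k^{-1}$. Then
$$\|U_k\|\le1,\qquad\|U_kR_k\|\le1/T,\qquad\|\operatorname{adj}M(B_k)\,v\|\asymp D_k\|U_kv\| .$$
For $K<k\le l+1$, define
$$d_k=\frac{D_{k+1}}{D_k},\qquad\nu_k=\|U_kz_k\|,\qquad\pi_k=\frac{\|U_kq_{k-1}\|}{\|q_{k-1}\|},\qquad X_k=\frac{T\|q_k\|}{\|q_{k-1}\|}.$$
Note that $\nu_k\le1$ and $1/T\lesssim\pi_k\le1$. Also, $\nu_k\asymp\|U_kg_k\|/\|g_k\|$, because $H_k$ commutes with $U_k$. We prove four inequalities.

*(a) $d_k\lesssim\nu_k$ for $K<k\le l+1$.* Indeed, (11) and (12) give $D_{k+1}\lesssim\|u_k\|/e_k\asymp D_k\nu_k$.

*(b) $\nu_k\lesssim\pi_k(1+X_k)$ for $K<k\le l$.* Write $R_kq_{k-1}=\xi z_k+r$ with $r\perp z_k$. By (8) and (15), $\|r\|\lesssim\|q_k\|$. Applying $U_k$ gives $|\xi|\nu_k\lesssim\|q_{k-1}\|/T+\|q_k\|$. Hence
$$\|J_kq_{k-1}\|\le\|q_{k-1}\|+T\|R_kq_{k-1}\|\lesssim\|q_{k-1}\|(1+X_k)/\nu_k .$$
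The claim follows from the identity $\|q_{k-1}\|^2=(J_kq_{k-1})^TU_kq_{k-1}$.

*(c) $d_k\pi_{k+1}X_k\lesssim\nu_k$ for $K<k\le l$.* We omit the index $k$. Let $J_\perp$ be the restriction of $WJW$ to $z^\perp$. Then $M(B_\perp)=B_\perp J_\perp$, and the two factors commute. Put
$$v=Rg,\qquad v'=(z^TUz)\,Uv-(z^TUv)\,Uz .$$
We have $z^Tv'=0$ and $J_\perp v'=(z^TUz)Wv=-(z^TUz)\,q$. Cramer's rule gives $\det J_\perp=(z^TUz)\det J$, so
$$\operatorname{adj}(J_\perp)\,q=-(\det J)\,v' .$$
By (8) and (15), $\|Uv\|\lesssim\|q_{k-1}\|/T$. Therefore the vector $p$ of Lemma 2 satisfies
$$\|p\|\lesssim D_k\|v'\|\le2D_k\nu_k\|Uv\|\lesssim D_k\nu_k\|q_{k-1}\|/T .$$
On the other hand, (10) and (12) give $D_{k+1}\pi_{k+1}\|q_k\|\lesssim\|p\|$. This proves (c).

*(d) $\nu_{l+1}\lesssim\pi_{l+1}$.* Since $g_{l+1}=q_l+O(\delta^2)$, relations (15) give $\nu_{l+1}\lesssim\pi_{l+1}+1/T\lesssim\pi_{l+1}$.

By (a) and (d), $1/\pi_{l+1}\lesssim1/d_{l+1}$. For $K<k\le l$, inequalities (a)–(c) give
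$$\frac1{\pi_k}\lesssim\frac1{\nu_k}+\frac{X_k}{\nu_k}\lesssim\frac1{d_k\pi_{k+1}} .$$
Backward induction over at most $m$ steps yields $1/\pi_k\lesssim D_k/D_{l+2}$. Then (c) and (9) give
$$X_k\lesssim D_k/D_{l+2}\lesssim D_{K+1}/D_{l+2}\qquad(K<k\le l).$$
Multiplying these $m-1$ inequalities and using $\|q_K\|\lesssim\delta$, we obtain (14). □

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $k_{j+1}-k_j\ge m$ for all large $j$. Put $r=n-2$ if the marked searches are exact and $r=n-1$ if they are nearly exact. If $0<\alpha\le1/4$ and an integer $G\ge2$ satisfy $(n+1)2^G\le\alpha(m-1)$, then*
$$\omega\ge\bigl((1-2\alpha)2^G\bigr)^{1/(G+r)}.\tag{16}$$
*Consequently, $\log_2\omega\ge1-(r+o(1))/\log_2m$ as $m\to\infty$, where the $o(1)$ term depends only on $n$ and $m$. If $k_{j+1}-k_j\to\infty$, then $\omega\ge2$.*

**Proof of Theorem 2.** Put $\zeta=(1-2\alpha)2^G\ge2$. Suppose that $j$ is large, $\delta$ is small, and
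$$F_{j-1}\le\delta^{1/2},\qquad F_j\le\delta .\tag{17}$$
We show that (17) then holds with $j+G+r$ and $\delta^\zeta$ in place of $j$ and $\delta$. Since (17) holds with $\delta=F_{j-1}$, iteration of this statement proves (16).

Take $T=\delta^{-\alpha}$, so that $Te_{k_j}\le1$. By statements 2 and 4 of Lemma 1, at least $n-r$ eigenvalues of $B_{k_j+2}-I$ are $O(1/T)$. Hence $D_{k_j+2}\lesssim T^r$. For $j<i\le j+G+r$, put
$$\Theta_i=D_{k_{i-1}+2}/D_{k_i+2}.$$
By (9), each $\Theta_i\gtrsim1$, and their product is $O(T^r)$. Call $i$ *good* if $\Theta_i\le T^{n/(n+1)}$. Since $(r+1)n/(n+1)>r$, at most $r$ indices fail to be good when $\delta$ is small. So there are at least $G$ good indices.

Define
$$\Lambda_h=2\alpha+(1-2\alpha)2^h,$$
so that $\Lambda_0=1$, $\Lambda_{h+1}=2\Lambda_h-2\alpha$ and $\Lambda_h\le2^h$. Suppose that $i$ is good and $F_{i-1}\le\delta^{\Lambda_h}$ with $h<G$. Apply Lemma 4 with $l=k_i$ and with $\delta^{\Lambda_h}$ in place of $\delta$. Here $K\ge k_{i-1}+1$, so $D_{K+1}/D_{l+2}\lesssim\Theta_i$ by (9). Therefore
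$$F_i\lesssim\delta^{\Lambda_h+\alpha(m-1)/(n+1)}+\delta^{2\Lambda_h-\alpha}\lesssim\delta^{2\Lambda_h-\alpha}.$$
For small $\delta$, this gives $F_i\le\delta^{\Lambda_{h+1}}$. At the other indices, $F_i\le F_{i-1}$. It follows that
$$F_{j+G+r}\le\delta^{\Lambda_G}\le\delta^\zeta,\qquad F_{j+G+r-1}\le\delta^{\Lambda_{G-1}}\le\delta^{\zeta/2},$$
as required.

For the asymptotic statement, take $\alpha=1/\log m$ and the largest admissible $G$, which is $(1+o(1))\log_2m$. If the gaps tend to infinity, the bound applies with every $m$. □

In the plane, one inexact iteration between exact searches is already enough. This includes the alternation considered in Theorem 10 of [2].

**Theorem 3.** *Let Assumptions 1 and 2 hold with $n=2$. If the marked searches are exact and $k_{j+1}-k_j\ge2$, then $\omega\ge2$.*

**Proof of Theorem 3.** Let $j$ be large and $K=k_j+1$. In the plane, $z_{k_j}$ spans the orthogonal complement of $g_K$. By statement 4 of Lemma 1, the angle between $g_K$ and $z_K$ is therefore $O(e_{k_j})$, and so $\|q_K\|\lesssim F_{j-1}F_j$. Statements 1 and 4 also give $\|R_k\|\lesssim F_{j-1}$ for all $k>K$. In particular, $\|R_k\|\le1$.

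Apply (8) for $k=K+1,\dots,k_{j+1}$ and sum the remainders. We obtain
$$F_{j+1}\lesssim F_{j-1}^2F_j+F_j^2 .$$
For a suitable $C$, the numbers $E_j=CF_j$ thus satisfy $E_{j+1}\le E_j\max(E_j,E_{j-1}^2)$. If $E_{j-1}\le\delta$ and $E_j\le\delta^2$, then $E_{j+1}\le\delta^4$. Starting from $\delta=E_{j-1}^{1/2}<1$, induction proves the claim. □

## 6. Worst-Case Examples

We first prescribe the gradients and then interpolate them by disjoint local corrections to a quadratic function. This technique follows [9,10]. The device of keeping the run in an invariant plane is also used in [9].

**Lemma 5.** *Let $B_0\succ0$, and let $B_k$ and $g_k\ne0$ be generated by (4) and (5) with $\varepsilon_k\in\{0,1/2\}$ and $w_k\perp z_k$. Suppose that*
$$\|w_k\|+|\sigma_k-1|\le\|g_k\|,\qquad\|g_{k+1}\|\le0.6\,\|g_k\| .$$
*If $\|g_0\|$ is small enough, these data come from a run of (1) and (2) that satisfies Assumptions 1 and 2 and has line search errors $\varepsilon_k$.*

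**Proof of Lemma 5.** Put $s_k=-(1-\varepsilon_k)a_kz_k/\sigma_k$ and $x_k=-\sum_{i\ge k}s_i$. By (4), $y_k=-(1-\varepsilon_k)a_k(z_k+w_k)$, so $y_k-s_k=O(\|g_k\|^2)$. Summation gives $g_k-x_k=O(\|g_k\|^2)$.

Hence $\|x_{k+1}\|\le\frac23\|x_k\|$, and the balls of radius $\|x_k\|/6$ about the points $x_k$ are disjoint. Let $\chi$ be smooth, supported in the unit ball, and equal to one near zero. Define
$$f(x)=\tfrac12\|x\|^2+\sum_k\chi\!\left(\frac{6(x-x_k)}{\|x_k\|}\right)\langle g_k-x_k,\,x-x_k\rangle .$$
The $k$-th term has second derivatives of size $O(\|x_k\|)$ and uniformly bounded third derivatives. Thus Assumption 1 holds, with minimizer $0$ and $\nabla^2f(0)=I$. Moreover, $\nabla f(x_k)=g_k$, and
$$f(x_k)-f(x_{k+1})=\tfrac12\bigl(\|x_k\|^2-\|x_{k+1}\|^2\bigr)\gtrsim a_k^2,$$
which gives (3). □

**Theorem 4.** *Fix $m\ge2$ and any sequence $\phi_k\in[0,1]$. There are runs satisfying Assumptions 1 and 2, with every $m$-th search exact and $\varepsilon_k=1/2$ otherwise, that have the following orders per exact search:*

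1. *$\omega=2$, for any $n\ge2$;*
2. *$\omega\le\bigl(2^G(1+m\,2^{-G(n-2)})\bigr)^{1/(G+1)}$, for any $n\ge3$ and any prescribed integer $G\ge1$.*

**Proof of Theorem 4.** We build data for Lemma 5. A step is *plain* if $w=0$ and $\sigma=1$; it produces the matrix $\tilde B$ and the gradient $\varepsilon az+q$. A *cycle* consists of $m-1$ steps with $\varepsilon=1/2$ followed by one step with $\varepsilon=0$. Let $\delta>0$ be small. All $o(1)$ terms refer to $\delta\to0$ and are uniform along the run.

Call a state $(B,g)$ *reduced* if $\|B-I\|\le\delta$ and $B$ has an orthonormal eigenbasis $g/\|g\|,v_0,h_1,\dots,h_{n-2}$ with
$$Bv_0=v_0,\qquad Bh_i=(1+\mu_i)h_i,\qquad\mu_i>0 .$$
We start from a reduced state with $\|g\|=\delta^2$, $Bg=g$ and $\mu_i=\delta$. Three kinds of cycle are used.

*Fast and mixing cycles.* Both start from a reduced state.

- In a fast cycle, put $v=v_0$, $\mu=0$ and $Q=\operatorname{span}(g,v_0)$.
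- In a mixing cycle, choose one of the vectors $h_i$, denoted by $h$, with parameter $\mu$. Put $v=(v_0+h)/\sqrt2$ and $Q=\operatorname{span}(g,v_0,h)$. We will always have $\|g\|=o(\mu)$ here.

Only the restriction of $B$ to $Q$ changes during the cycle.

Make $m-2$ plain steps. Each halves $g$ and sets the eigenvalue along $g$ to one. Then make a step with $\sigma=1$ and $w=av$, where $a=\|g\|$. By (4) and (5), the new data satisfy
$$g^+=\tfrac a2(z-w),\qquad B^+z=z+w,\qquad B^+-I=\mu hh^T+O(a)\ \text{ on }Q,$$
where the term $\mu hh^T$ is absent in a fast cycle. Hence $H^+g^+=\frac a2z-aH^+w$. The next direction is $z'=z+O(a)$, and
$$g^+-H^+g^+=\tfrac12a^2\bigl(v+O(a+\mu)\bigr).$$
Finish with a plain exact step. The new gradient is the projection of $g^+-H^+g^+$ onto $z'^\perp$, so it equals $\frac12a^2(v+o(1))$. By (6), the new matrix fixes $z'$ and equals $I+\mu hh^T+O(a)$ on $Q$.

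Both cycles therefore change $\ell=\log(1/\|g\|)$ into $2\ell+O(1)$. After a fast cycle, the gradient spans $Q\cap z'^\perp$, so the state is again reduced. Using fast cycles only gives statement 1.

*Slow cycle.* This cycle follows a mixing cycle and takes place in the invariant plane $Q'=Q\cap z'^\perp$. All its steps are plain, except that the last has $\sigma=1+\|g\|$, with $g$ the current gradient and $w=0$.

Let $\bar g$ be the gradient at the start of the cycle. Then $\bar g/\|\bar g\|=v+o(1)$, and $B-I=\mu hh^T+o(\mu)$ on $Q$. In the first step, $z=v+o(1)$ and $q=W(\bar g-H\bar g)$. Since $\langle h,v\rangle=1/\sqrt2$, we get
$$\|q\|=(1+o(1))\frac\mu2\|\bar g\| .$$
By (6), the new matrix has eigenvalue $1$ along $z$ and eigenvalue $1+\mu'$ along $q$, where $\mu'=(1+o(1))\mu/2$.

In each later step, let $z^-$, $q^-$ and $a^-$ denote the quantities of the preceding step. Then
$$g=\tfrac12a^-z^-+q^-,\qquad g-Hg=\frac{\mu'}{1+\mu'}\,q^-,\qquad z=z^-+O(\mu).$$
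So $\|q\|=(1+o(1))\mu'\|q^-\|$, and (6) changes $\mu'$ by $O(\mu^2)$. After the $m$-th step, the gradient is $q$, and its norm is
$$(1+o(1))(\mu/2)^m\|\bar g\| .$$

The choice of $\sigma$ in the last step makes its direction $z$ an eigenvector with eigenvalue $1+\mu_{\rm new}$, where $\mu_{\rm new}\asymp\|\bar g\|$. The state is reduced again, with $z'$ in the role of $v_0$ and $z$ in the role of $h$. The new gradient has norm $o(\mu_{\rm new})$, as later mixing cycles require.

*The run.* A block consists of $G-1$ fast cycles, one mixing cycle and one slow cycle. Successive blocks use $h_1,\dots,h_{n-2}$ in cyclic order. Every step multiplies $\|g\|$ by at most $\frac12+o(1)$, so Lemma 5 applies.

Let $\ell_i$ be the value of $\ell$ at the start of the $i$-th slow cycle. For $i>n-2$, the vector $h$ used in block $i$ was created in block $i-n+2$. Thus $\log(1/\mu)=\ell_{i-n+2}+O(1)$, and
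$$\ell_{i+1}=2^G(\ell_i+m\,\ell_{i-n+2})+O(1).$$
For large $i$, this gives $\ell_{i+1}\ge2^G\ell_i$, and hence $\ell_{i-n+2}\le2^{-G(n-2)}\ell_i$. Therefore
$$\limsup_{i\to\infty}\ell_{i+1}/\ell_i\le2^G\bigl(1+m\,2^{-G(n-2)}\bigr).$$
Each block contains $G+1$ exact searches, which proves statement 2. □

We can now state the answer to the question posed in the Introduction.

**Theorem 5.** *For any sequence $\phi_k\in[0,1]$, the worst-case order over runs satisfying Assumptions 1 and 2 has the following properties.*

1. *$\omega(2,m)=2$ for all $m\ge2$.*
2. *$\tau_n\le\omega(n,m)<2$ for all $n\ge3$ and $m\ge2$.*
3. *For fixed $n\ge3$,*
$$\lim_{m\to\infty}\bigl(1-\log_2\omega(n,m)\bigr)\log_2m=n-2 .$$

**Proof of Theorem 5.** Statement 1 follows from Theorems 3 and 4. Statement 2 follows from Corollary 1 and from Theorem 4 with $2^{G(n-2)}>m$.

In statement 3, Theorem 2 shows that the upper limit is at most $n-2$. For the lower limit, take $G=\lceil\log_2(m\log m)/(n-2)\rceil$ in Theorem 4. Then
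$$\log_2\omega(n,m)\le\frac{G+o(1)}{G+1}=1-\frac{n-2-o(1)}{\log_2m}.\qquad\square$$

## 7. Conclusions

Under Assumptions 1 and 2, we can draw the following conclusions for every method of the convex Broyden class.

1. The cumulative effect described in [2] persists on non-quadratic functions. Any $n$ exact searches square the error up to a constant, and the order per exact search is at least $\tau_n$.
2. If the gaps between exact searches tend to infinity, the order per exact search is at least 2 in every dimension.
3. With a fixed spacing $m\ge2$, the worst-case order is 2 only in the plane. For $n\ge3$, it approaches 2 at a logarithmic rate in $m$, with the sharp coefficient $n-2$.

The first two conclusions also hold for nearly exact searches. Near the minimizer, such a search needs only one secant interpolation of the directional derivative from a trial step of length $O(e_k)$, because the interpolated curvature and $\sigma_k$ are both $1+O(e_k)$.

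These results count exact searches. With one exact search in every $m$ iterations, the guaranteed order per iteration is $\omega(n,m)^{1/m}$, so we do not claim that rare exact searches reduce the total work. The constants depend on the run, and the examples use inexact steps of about half the exact length. The value of $\omega(n,m)$ for fixed $n\ge3$ and $m\ge2$ is not determined here, nor is the order when all the inexact steps are unit steps.

## References

1. Nocedal, J.; Wright, S.J. *Numerical Optimization*, 2nd ed.; Springer: New York, NY, USA, 2006.
2. Krutikov, V.; Tovbis, E.; Stanimirović, P.; Kazakovtsev, L.; Karabašević, D. Machine learning in quasi-Newton methods. *Axioms* **2024**, *13*, 240.
3. Powell, M.J.D. Quadratic termination properties of minimization algorithms, I and II. *J. Inst. Math. Appl.* **1972**, *10*, 333–357.
4. Nazareth, J.L. Analogues of Dixon's and Powell's theorems for unconstrained minimization with inexact line searches. *SIAM J. Numer. Anal.* **1986**, *23*, 170–177.
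5. Kolda, T.G.; O'Leary, D.P.; Nazareth, L. BFGS with update skipping and varying memory. *SIAM J. Optim.* **1998**, *8*, 1060–1083.
6. Burmeister, W. Die Konvergenzordnung des Fletcher-Powell-Algorithmus. *Z. Angew. Math. Mech.* **1973**, *53*, 693–699.
7. Schuller, G. On the order of convergence of certain quasi-Newton methods. *Numer. Math.* **1974**, *23*, 181–192.
8. Ritter, K. On the rate of superlinear convergence of a class of variable metric methods. *Numer. Math.* **1980**, *35*, 293–313.
9. Xu, J.; Hu, J. A counterexample to a three-step convergence bound for BFGS with exact line search. arXiv:2611.02719.
10. Liu, B.; Li, C.; Wen, Z. The minimum Q-order of BFGS with exact line search is one. arXiv:2609.00596.
11. Lenard, M.L. Practical convergence conditions for the Davidon-Fletcher-Powell method. *Math. Program.* **1975**, *9*, 69–86.
12. Stoer, J. On the convergence rate of imperfect minimization algorithms in Broyden's β-class. *Math. Program.* **1975**, *9*, 313–335.
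13. Rodomanov, A. Global complexity analysis of BFGS. arXiv:2404.15051.
14. Jin, Q.; Jiang, R.; Mokhtari, A. Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search. arXiv:2404.16731.
15. Kumada, J.; Marumo, N.; Takeda, A. Optimal curvature pairs for BFGS: Global superlinear and doubly exponential convergence. arXiv:2612.45875.
16. Byrd, R.H.; Nocedal, J. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.* **1989**, *26*, 727–739.
17. Liu, B.; Wang, Z.; Wen, Z.; Zhang, L.; Yuan, Y. On the nonconvergence of the DFP method. arXiv:2608.21708.
18. Fletcher, R. A new approach to variable metric algorithms. *Comput. J.* **1970**, *13*, 317–322.
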